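# Two Self-Loops Are Enough: Lower Bounds for Causal Learning from Undersampled Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

If a strongly connected component of an undersampled causal graph shows exactly one self-loop, then that self-loop is present at the causal timescale (Danks and Plis, 2013). This paper shows that with two self-loops, the same question can be almost as hard as enumerating all graphs. Our results hold for every fixed undersampling rate $u\ge2$. First, we encode the solutions of any 3-CNF formula with $s$ clauses in the causal structures compatible with one strongly connected graph that has two self-loops and $O(\sqrt{s\log s})$ nodes. This order of size is optimal. Second, we show that deciding whether a given one of two self-loops must be real is coNP-complete. Under the Exponential Time Hypothesis it cannot be done in time $2^{o(n^2/\log n)}$ on $n$ nodes. For resolution proofs on the direct propositional encoding, the worst-case cost is $2^{\Theta(n^2)}$ unconditionally, even when the causal structure is uniquely determined.

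**Keywords:** Causal learning, undersampling, self-loops, Boolean matrix roots, lower bounds

## 1. Definite Features, Self-Loops, and Undersampling

A dynamical system that is measured too slowly can look the same under many different causal structures. A learner should therefore report the *definite* features, those shared by every structure that fits the measurements. Danks and Plis (2013) gave the first algorithm of this kind. Inside a strongly connected component (SCC), it has just one rule, their Theorem 8: a self-loop that is alone in its SCC is definite. They expected that the algorithm was incomplete. They named as the main gap the recovery of structure inside SCCs that have not yet become fully connected.

Complete algorithms have since been built, using backtracking (Plis et al., 2015a,b) and constraint solvers (Hyttinen et al., 2016; Abavisani et al., 2023). The last of these handles a hundred nodes when the SCCs are small, but can time out on a single SCC of 32 nodes. The closest negative result is due to Kutz (2004), who proved that deciding whether a Boolean matrix has a $u$th root is NP-complete. Hyttinen et al. (2016) inferred that it is NP-complete to decide whether any structure fits the *directed* edges at a fixed rate, and they left the effect of bidirected edges open. That result says nothing about a learner who already holds one fitting structure. It also leaves room for algorithms that run in time $2^{O(n)}$, far below the $2^{n^2}$ graphs on $n$ nodes.

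We show that the first case beyond the self-loop rule, a single SCC with two self-loops, already requires nearly exhaustive search in the worst case. For general algorithms this assumes the Exponential Time Hypothesis. For resolution on the direct encoding it needs no assumption. The bounds hold at every fixed rate $u\ge2$, even for a learner who is given the rate, all bidirected edges, and one fitting structure.

We first fix notation (Section 2). We then construct undersampled graphs with prescribed sets of explanations (Section 3), and use them to bound the cost of search (Section 4). All results concern the graphical problem, with no statistical error.

## 2. Representing the Inverse Problem

We use the compressed graphs of Danks and Plis (2013). A causal structure is a directed graph $\mathcal G$, possibly with self-loops, in which $x\to y$ means that $x$ directly affects $y$ one timestep later. Undersampling at rate $u$ yields the mixed graph $\mathcal G^u$:

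- $x\to y$ is in $\mathcal G^u$ iff $\mathcal G$ has a walk¹ of length $u$ from $x$ to $y$.
- $x\leftrightarrow y$ is in $\mathcal G^u$, for $x\ne y$, iff some node has walks of a common length $k<u$ to both $x$ and $y$.

The learner receives a mixed graph $\mathcal H$ on $n$ nodes. Its *equivalence class* is
$$[\![\mathcal H]\!]=\{\mathcal G:\ \mathcal G^{u}=\mathcal H\text{ for some }u\ge1\}.$$
An edge is *definite* if it lies in every member of $[\![\mathcal H]\!]$. We call $\mathcal H$ a *two-loop graph* if its directed edges form a single SCC in which exactly two nodes have self-loops.

A self-loop of $\mathcal G$ appears at every rate. Conversely, a self-loop of $\mathcal G^u$ comes from a closed walk of length $u$, and every node of that walk also has a self-loop in $\mathcal G^u$. This is the argument behind the rule of Danks and Plis. In a two-loop graph it confines all such walks to two nodes, so one might expect the remaining question to be local.

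¹ Walks follow the direction of the edges and may repeat nodes.

## 3. "Forward" Constructions

That expectation fails. One of the two self-loops can depend on an arbitrary formula encoded in the rest of the SCC (all proofs are in the Appendix).

**Theorem 1** *Fix $u\ge2$. From a 3-CNF formula $\varphi$ with $s\ge2$ clauses one can construct, in polynomial time, a graph $\mathcal G$ on $O(\sqrt{s\log s})$ nodes, a node $a$, and an edge $e_v$ for each variable $v$, such that $\mathcal H=\mathcal G^u$ has the following properties.*

1. *$\mathcal H$ is a two-loop graph, and $a\to a$ is in $\mathcal G$.*
2. *$[\![\mathcal H]\!]$ consists exactly of $\mathcal G$ and two further graphs for each satisfying assignment $\xi$ of $\varphi$. These two differ only in the edge $a\to a$, and they contain $e_v$ iff $\xi(v)=1$.*
3. *Members of $[\![\mathcal H]\!]$ yield $\mathcal H$ only at rate $u$. Every graph that yields the directed edges of $\mathcal H$ at rate $u$ is a member.*

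The main difficulty is to exclude every unintended explanation, at every rate, while making the intended ones indistinguishable. We start from a template in which some edges are fixed and others are optional. We attach it to a long cycle through a self-loop node $r$, and show that $\mathcal H$ determines both the rate and the cycle. Edges leaving the cycle act as probes, each revealing the children of a chosen set of nodes. Two shadow copies of the template hide the optional edges from the probes and from the bidirected edges. Rigid paths have been used to control graph roots by Motwani and Sudan (1994) and by Kutz (2004), and our cycle follows that idea.

The second self-loop node $a$ forms a two-cycle with $r$. A walk that waits at $a$ can usually wait at $r$ instead. We arrange that the self-loop at $a$ can affect only one edge of $\mathcal H$, and that this edge has another explanation exactly when $\varphi$ is satisfiable.

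The size bound comes from storing truth values in edges and letting one node check many clauses at once. It cannot be improved.

**Theorem 2** *Suppose that every 3-CNF formula with $s$ clauses is assigned a mixed graph $\mathcal H$ on at most $n$ nodes, a node $a$, and an ordered pair of nodes $e_v$ for each variable. Suppose that the members of $[\![\mathcal H]\!]$ without $a\to a$, read on the pairs $e_v$, give exactly the satisfying assignments. Then $n=\Omega(\sqrt{s\log s})$.*

## 4. Limits of Causal Search

Any complete extension of the algorithm of Danks and Plis must solve the following problem, which we call DEFINITE LOOP: given a two-loop graph and one of its self-loops, decide whether that self-loop is definite. Theorem 1 nearly determines its cost under the Exponential Time Hypothesis (ETH).²

**Theorem 3** *DEFINITE LOOP is coNP-complete and can be solved in time $2^{n^2}n^{O(1)}$. Under ETH it cannot be solved in time $2^{o(n^2/\log n)}$. Both hardness statements hold for every fixed $u\ge2$, even when the input includes a graph $\mathcal G$ with $\mathcal G^u=\mathcal H$.*

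The same construction gives a nearly tight quantitative form of Kutz's theorem.

**Corollary 4** *Fix $u\ge2$. Under ETH, no algorithm running in time $2^{o(n^2/\log n)}$ decides whether an $n\times n$ Boolean matrix has a $u$th root. The same holds for deciding whether a two-loop graph has a nonempty equivalence class.*

For the form of reasoning behind clause-learning solvers, we can remove both the hypothesis and the logarithm. Let the variable $w^1_{xy}$ say that $x\to y$ is a causal edge. Let $\mathrm{Enc}_u(\mathcal H)$ consist of the usual clauses for
$$c^k_{xvy}\Leftrightarrow w^{k-1}_{xv}\wedge w^1_{vy},\qquad w^k_{xy}\Leftrightarrow\bigvee_v c^k_{xvy}\qquad(2\le k\le u),$$
$$d^k_{vxy}\Leftrightarrow w^k_{vx}\wedge w^k_{vy},\qquad b_{xy}\Leftrightarrow\bigvee_{k,v}d^k_{vxy}\qquad(1\le k<u,\ x\ne y),$$
together with unit clauses that set $w^u$ and $b$ to the directed and bidirected edges of $\mathcal H$. This is the propositional counterpart of the rules in Hyttinen et al. (2016) and Abavisani et al. (2023). The additional SCC constraint of the latter is vacuous on a single SCC. To certify that $a\to a$ is definite, such a method must at least refute $\mathrm{Enc}_u(\mathcal H)\wedge\neg w^1_{aa}$.

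**Theorem 5** *Fix $u\ge2$. There is $\varepsilon>0$ such that, for infinitely many $n$, some graph $\mathcal G$ on $n$ nodes with a self-loop $a\to a$ has these properties: $\mathcal H=\mathcal G^u$ is a two-loop graph, $[\![\mathcal H]\!]=\{\mathcal G\}$, and every resolution refutation of $\mathrm{Enc}_u(\mathcal H)\wedge\neg w^1_{aa}$ has at least $2^{\varepsilon n^2}$ clauses. Conversely, every unsatisfiable formula of this form has a refutation with $2^{n^2}n^{O(1)}$ clauses.*

The lower bound persists if $\neg w^1_{aa}$ is replaced by the clause that excludes $\mathcal G$. Runs of clause-learning solvers translate into resolution proofs with polynomial overhead (Beame et al., 2004). So a solver of that kind, run on this encoding and given the true graph, needs $2^{\Omega(n^2)}$ steps to confirm that there is no other. The theorem does not cover reasoning beyond resolution, such as Gaussian elimination.

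² ETH states that 3-SAT on $k$ variables needs time $2^{\Omega(k)}$. It implies that 3-SAT with $s$ clauses cannot be solved in time $2^{o(s)}$ (Impagliazzo et al., 2001).

## 5. Conclusion

The self-loop rule of Danks and Plis stops at the right place. With one self-loop in an SCC, definiteness can be read off the graph. With two, it is as hard as refuting a formula with about $n^2/\log n$ clauses, even if only every second timestep is missed. Further sound rules may well help in practice, but no polynomial-time collection of them is complete unless P = NP.

Our examples are artificial, have nodes of large degree, and involve large constants. We do not determine the cost for bounded-degree systems, or for systems in which every variable has a self-loop. For general algorithms, a factor of $\log n$ in the exponent remains open.

## Supplementary Information: Appendix A. Proofs of theorems

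Fix $u\ge2$. Write $N^k(S)$ for the set of endpoints of walks of length $k$ from $S$, and let $N=N^1$.

### Templates and frames

A *template* consists of a nonempty node set $U$, two more nodes $Z=\{r,a\}$, and an acyclic set of edges from $U$ to $U\cup Z$. Each edge is either *fixed* or *optional*, and every node of $U$ has a fixed outgoing edge. Its *frame* adds the following nodes and edges. All added edges are fixed except $a\to a$.

- **Anchor.** Add $r\to r$, $r\to a$, $a\to r$, and the optional edge $a\to a$.
- **Shadows.** Add nodes $\hat v,\check v$ for each $v\in U$. Add nodes $\hat o,\check o$, each with edges to $r$ and $a$, and set $\hat r=\hat a=\hat o$ and $\check r=\check a=\check o$. For each template edge $v\to w$, add $\hat v\to\hat w$, $\check v\to\check w$ and $\check v\to w$. If $v\to w$ is optional, also add $\hat v\to w$.
- **Spine.** The *probes* are the singletons of all shadow nodes (including $\hat o,\check o$), and the sets $\{v,\hat v\}$ and $\{v,\check v\}$ for $v\in U$. List every probe twice, as $S_1,\dots,S_M$. Let $p_0=r$ and $L=2u(M+2)$, and add the cycle $p_0\to p_1\to\dots\to p_L\to r$. The *tap* $p_{2u(j+1)}$ gets edges to all nodes of $S_j$.

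A *realization* consists of all fixed edges and any subset of the optional edges. It has $O(u|U|)$ nodes. It is strongly connected, since every node of $U$ and every shadow node lies in a probe and has a fixed path to $Z$. Because it has a self-loop, it stays strongly connected at every rate (Danks and Plis, 2013, Theorem 3).

Every cycle not inside $Z$ passes through $p_1,\dots,p_{4u}$. Moreover, in every realization,
$$N^k(r)=Z\cup\{p_1,\dots,p_k\}\quad(1\le k\le u),\qquad N^k(a)=N^{k-1}(r)\quad(2\le k\le u).\tag{1}$$
So at rate $u$ every realization gives a two-loop graph, with self-loops at $r$ and $a$.

**Lemma 6** *For $v\notin U\cup\{a\}$ and $k\le u$, the set $N^k(v)$ is the same in all realizations. At rate $u$, all realizations have the same bidirected edges, and the same directed edges out of nodes not in $U$.*

**Proof** Take a walk of length at most $u$ from a probe $S$. It is too short to reach a tap. We reroute it along fixed edges, keeping its length and endpoint and still starting in $S$.

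Any initial segment that avoids $Z\cup\{\hat o,\check o\}$ projects, by dropping accents, to a template path $v_0\to\dots\to v_t$. The probe contains $\hat v_0$ or $\check v_0$, so one of the two shadow copies of this path starts in $S$.

If the walk uses an optional template edge, let $v_t\to w$ be the last one. Follow the shadow path instead, and cross to $w$ at that step. Both shadows have the required edge.

Next consider each maximal run $a,\dots,a$ of two or more visits. If it is preceded by $r$, $\hat o$ or $\check o$, replace it by $r,\dots,r,a$. Otherwise it begins at the first visit to $Z$. In that case, follow the shadow path so that $\hat o$ or $\check o$ replaces the first $a$, and replace each remaining $a$ of the run, except the last, by $r$. No optional edge is left. Hence $N^k(S)$ does not depend on the realization.

This covers the shadow nodes, and (1) covers $r$. A walk from any other spine node follows the spine until it enters a probe or $r$, which proves the first statement.

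Finally, for $k\ge1$ we have $N^k(a)\subseteq N^k(r)$, and $N^k(v)\subseteq N^k(\check v)$ for $v\in U$. So the nodes of $U\cup\{a\}$ create no further bidirected edges. By (1), $N^u(a)$ is also constant. ■

**Lemma 7** *Let $\mathcal G$ be a realization, and obtain $\mathcal H$ from $\mathcal G^u$ by adding any directed edges between distinct nodes of $U$. Suppose that $\mathcal G'$ yields the directed edges of $\mathcal H$ at rate $u'$. Suppose also that $u'=u$, or that $\mathcal G'$ yields the bidirected edges of $\mathcal H$ at rate $u'$. Then $u'=u$ and $\mathcal G'$ is a realization.*

**Proof** Let $D$ and $D^-$ give children and parents in $\mathcal H$. Let $N'$ and $P'$ give children and parents in $\mathcal G'$, and let $N$ refer to $\mathcal G$. Since $D^-$ is a power of $P'$, the two commute. Since $\mathcal H$ is strongly connected, so is $\mathcal G'$. Put $Q=\{p_{u+1},\dots,p_{2u}\}$. We use four facts about $\mathcal H$.

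- **(F1)** $D(Z)=Z\cup\{p_1,\dots,p_u\}$. If $1\le i\le L-u$ and none of $p_i,\dots,p_{i+u-1}$ is a tap, then $D(p_i)=\{p_{i+u}\}$. This includes all $1\le i\le3u$.
- **(F2)** $D^-(p_j)=\{p_{j-u}\}$ for $j\ge u$, and $Z\subseteq D^-(p_{u-1})\subsetneq\dots\subsetneq D^-(p_1)$. Indeed, for $1\le j<u$ the set $D^-(p_j)$ consists of the nodes at distance at most $u-j$ to $r$, and the end of the spine makes the inclusions strict.
- **(F3)** For $1\le i\le L-u$, the only node $y$ with $D^-(y)=\{p_i\}$ is $p_{i+u}$. Any other node of $D(p_i)$ is reached through a tap, and so is also reached from another spine node through the second tap of the same probe.
- **(F4)** Each of $a,p_1,\dots,p_{u-1}$ has a bidirected edge to $r$. No node of $Q$ has a bidirected edge.

*Step 1: the rate.* Closed walks of length $u'$ in $\mathcal G'$ stay in $Z$, and each node of $Z$ lies on one. So each node of $Z$ has a parent and a child in $Z$. Hence $N'^k(Z)$ is the set of nodes at distance at most $k$ from $Z$. Call the nodes at distance exactly $k$ *layer $k$*. By (F1), layers $1,\dots,u'$ partition $\{p_1,\dots,p_u\}$, and layers $u'+1,\dots,2u'$ partition $Q$. All these layers are nonempty, since more distant nodes exist.

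Suppose the bidirected edges agree, so that $u'\ge2$. Two children of one node are then joined by a bidirected edge. By (F4), a node with a child in $Q$ has no other child.

We claim that no $y\in Z\cup\{p_1,\dots,p_{u-1}\}$ has a child $q\in Q$. By (F4), some node has walks of a common length less than $u'$ to $y$ and $r$ (length $0$ if $y=r$). Extending backwards gives a node $w$ with $y,r\in N'^{u'-1}(w)$. If $y\to q$, then $D(w)$ contains both $q$ and a node of $Z$. But (F2) and (F1) show that $q\in D(w)$ forces $D(w)=\{q\}$. This proves the claim.

So layer $u'+1$ consists of children of $p_u$, and is a single node. Inductively, each layer inside $Q$ is a single node. Thus $u'=|Q|=u$.

*Step 2: the start of the spine.* Under either hypothesis we now have $u'=u$. So layers $1,\dots,2u$ are single nodes, and they form a path $q_1\to\dots\to q_{2u}$. For $2\le k\le u+1$, every parent of $q_k$ lies in $D^-(q_{k+u-1})$, which is a singleton by (F2). Hence $P'(q_k)=\{q_{k-1}\}$, and
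$$D^-(q_k)=P'^{\,u-k}(P'(q_1))\qquad(1\le k\le u).$$

If $q_u\ne p_u$, then $P'(q_1)=D^-(q_u)\supseteq Z$. Since $Z\subseteq P'(Z)$, each of $D^-(q_1),\dots,D^-(q_u)$ would then contain $Z$, contradicting $D^-(p_u)=\{r\}$. So $q_u=p_u$ and $P'(q_1)=\{r\}$.

Taking $k=u-1$ gives $P'(r)=D^-(q_{u-1})\supseteq Z$, so $\mathcal G'$ contains $r\to r$ and $a\to r$. The sets $D^-(q_k)=P'^{\,u-k}(r)$ therefore decrease with $k$, and (F2) forces $q_k=p_k$ for $k\le u$. Also $q_{u+1}\in D(p_1)=\{p_{u+1}\}$.

*Step 3: parents along the spine.* We claim that $P'(p_j)=\{p_{j-1}\}$ for $1\le j\le L$. Step 2 covers $j\le u+1$. For larger $j$, induction gives
$$D^-(P'(p_j))=P'(D^-(p_j))=P'(p_{j-u})=\{p_{j-u-1}\}.$$
So every parent $y$ of $p_j$ has $D^-(y)=\{p_{j-u-1}\}$, and (F3) gives $y=p_{j-1}$.

*Step 4: children along the spine.* We claim that $N'(p_i)=N(p_i)$ for $i\ge1$. If $D(p_i)=\{p_{i+u}\}$, then every child of $p_i$ has a walk of length $u-1$ to $p_{i+u}$, so it is $p_{i+1}$ by Step 3. This covers $i\le3u$ and the $u$ nodes after each tap. For any other $i$, the preceding $u-1$ spine nodes are not taps. By induction, each of them has its successor as its only child. Hence $N'(p_i)=D(p_{i-u+1})=N(p_i)$.

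We also know that $N'(Z)=Z\cup\{p_1\}$ and $P'(p_1)=\{r\}$. The edge $r\to a$ must be present, since otherwise $a\notin D(r)$. So the edges out of $Z$ are those of a realization.

*Step 5: the probes.* Let $p_\tau$ be a tap of the probe $S$. By Step 4, $N'^{\,u-1}(p_{\tau-u+2})=\{p_{\tau+1}\}\cup S$. One more step gives
$$\{p_{\tau+2}\}\cup N'(S)=D(p_{\tau-u+2})=\{p_{\tau+2}\}\cup N(S).$$
By Step 3, $N'(S)=N(S)$. Thus every shadow node has the same children in $\mathcal G'$ as in $\mathcal G$, and for $v\in U$,
$$N'(v)\cup N(\hat v)=N(v)\cup N(\hat v),\qquad N'(v)\cup N(\check v)=N(v)\cup N(\check v).$$
The two shadows are disjoint, so $N'(v)$ contains only template children of $v$. A fixed child of $v$ is not in $N(\hat v)$, so it lies in $N'(v)$. Hence $\mathcal G'$ is a realization. ■

### Arrays

An *array system of size $m$* constrains a Boolean matrix $z$ with at most $m$ rows and at most $m$ columns. In row $i$, the literal $+j$ means $z_{ij}=1$ and the literal $-j$ means $z_{ij}=0$. There are at most $m$ constraints of each of two kinds:

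- A *rule* $R=(K,I)$ requires each row $i\in I$ to satisfy some literal in the set $K$.
- A *link* $E=(I,J)$, where $1\le|I|\le2$, requires the rows in $I$ to agree on every column in $J$.

**Lemma 8** *From an array system of size $m$ one can construct, in polynomial time, a two-loop graph $\mathcal H$ on $O(u^2m)$ nodes with the following properties. Each matrix $z$ that satisfies the links, and each $\lambda\in\{0,1\}$, determine a graph $\mathcal G_{z,\lambda}$. In it, each entry of $z$ is recorded by one designated edge, and $\lambda$ controls only the edge $a\to a$. Moreover:*

*(a) $[\![\mathcal H]\!]=\{\mathcal G_{z,\lambda}: z\text{ is a solution and }\lambda\ge z_{11}\}$, and property 3 of Theorem 1 holds.*

*(b) If $\lambda\ge z_{11}$, then $\mathcal G_{z,\lambda}^u$ is $\mathcal H$ with one directed edge $x_i\to t_R$ deleted for each violation of a rule $R$ by a row $i$.*

*(c) For fixed $k<u$, nodes $x,y$, and $\lambda$, the indicator of $y\in N^k(x)$ in $\mathcal G_{z,\lambda}$ is a constant, an entry of $z$, or a negated entry.*

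**Proof** Add the trivial rule $(\{+j,-j\},\text{all rows})$ for each column $j$, and the trivial link $(\{i\},\text{all columns})$ for each row $i$.

The template has a *source* $x_i$ for each row and a source $g_j$ for each column. It has a *target* $t_R$ for each rule, a target $t_E$ for each link, and one more target $t_0$. A *track* is a path of fixed edges on $u-1$ nodes, entered at its first node and left at its last. There is one track for each literal and one private track for each row. The remaining fixed edges go:

- from every target to $r$, and from every track to $t_0$;
- from $g_j$ to the tracks $\pm j$, and from $x_i$ to its private track;
- from the track of each literal in $K$ to $t_{(K,I)}$;
- from the private track of $i$ to the target of each rule or link whose row set omits $i$;
- from track $-1$, and from the private track of each row $i\ne1$, to both $r$ and $a$;
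- along a path of length $u-1$ from $x_1$ to $a$, with new internal nodes.

The optional template edges go from every $x_i$ to every literal track, and from the tracks $\pm j$ to $t_E$ for each link $E=(I,J)$ with $j\in J$. The template has $O(um)$ nodes, so its frame has $O(u^2m)$.

In $\mathcal G_{z,\lambda}$, the source $x_i$ points to the literals that are true in row $i$. For each link $E=(I,J)$ and each $j\in J$, the target $t_E$ receives an edge from the literal of column $j$ that is false in the rows of $I$. The edge $a\to a$ is present iff $\lambda=1$. The zero matrix satisfies the links, and we let $\mathcal H$ be $\mathcal G^u_{0,1}$ together with all edges $x_i\to t_R$.

Consider any realization. Walks that leave a track reach a nonempty set of targets, together with both nodes of $Z$ or neither, according to the fixed edges. Every target has $r$ as its only child. So from the next step on, the reached set does not depend on the realization. With (1) and Lemma 6, this shows that only the directed edges out of sources can vary at rate $u$. The edges that can vary are:

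1. $g_j\to t_E$ with $j\in J$, present iff track $+j$ or track $-j$ points to $t_E$;
2. $x_i\to t_R$ with $i\in I$, present iff $x_i$ points to a literal in $K$;
3. $x_i\to t_E$ with $i\in I$, present iff $x_i$ points to a literal that points to $t_E$;
4. $x_1\to a$, present iff $a\to a$ is present or $x_1$ points to $-1$.

The graph $\mathcal H$ has all edges of types 1, 2 and 4, and none of type 3. Statement (b) follows.

Now suppose a realization yields the directed edges of $\mathcal H$ at rate $u$. By the trivial rules, $x_i$ points to at least one of $\pm j$. By the trivial links, it points to at most one. This defines a matrix $z$, which satisfies the rules by type 2.

For a link $E$ and $j\in J$, some literal of column $j$ points to $t_E$, and that literal is false in every row of $I$. So $z$ satisfies the links, and it determines the edges into $t_E$. Type 4 gives $\lambda\ge z_{11}$. Together with (b) and Lemma 7, this proves (a).

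For (c), Lemma 6 and (1) cover every starting node except sources and track nodes. From a source, a walk of length $k<u$ stays on one track or on the fixed path to $a$, so its existence depends on at most one optional edge. From a track node, $N^k$ can vary only at the step that leaves the track, where membership again depends on at most one optional edge. Each optional template edge is an entry of $z$ or its negation. ■

### Layouts

Let $\Gamma$ be a connected undirected graph on $\nu\ge2$ vertices. Its Cartesian square $\Pi$ has the pairs $(i,j)$ as vertices. Two pairs are adjacent if they agree in one coordinate and are adjacent in $\Gamma$ in the other.

A *layout* of a CNF formula on $\Pi$ gives each variable a nonempty connected set of vertices, its *wire*. It places each clause at a vertex that lies on the wires of all the clause's variables. The *load* is the largest number of wires through one vertex. Embedding constraints in a host graph in this way is a standard device (see Marx, 2010).

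**Lemma 9** *Let $\Gamma$ have maximum degree at most $\Delta$, and let $\psi$ have a layout of load at most $\beta$, where $\Delta$ and $\beta$ are constants. Suppose that the wire of the variable $\zeta$ is all of $\Pi$. In polynomial time one can construct an array system of size $O(\nu)$ whose entries are labeled by variables or by $0$, with every variable used and with entry $(1,1)$ labeled $\zeta$. Let $z(\xi)$ be the matrix obtained by evaluating the labels at an assignment $\xi$. Then:*

*(a) The solutions are exactly the matrices $z(\xi)$ with $\xi$ satisfying $\psi$.*

*(b) Every $z(\xi)$ satisfies the links. For each rule and each of its rows there is a vertex of $\Pi$ such that this row of $z(\xi)$ satisfies the rule whenever $\xi$ satisfies the clauses at that vertex.*

**Proof** Properly color the edges of $\Gamma$ with $2\Delta$ colors. The rows are the vertices of $\Gamma$. Each vertex $j$ of $\Gamma$ also gets a block of $B=(2\Delta+1)\beta$ columns: $\beta$ main columns, and $\beta$ columns for each color.

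In row $i$, label the main columns of block $j$ with the variables whose wires contain $(i,j)$, starting with $\zeta$. For each edge $ii'$, label the columns of its color in block $j$ with the variables whose wires contain both $(i,j)$ and $(i',j)$, in the same order in rows $i$ and $i'$. Label all other entries $0$.

For each edge $ii'$, link rows $i$ and $i'$ on all columns of its color. In each row $i$, impose clauses saying that:

- entries labeled $0$ are $0$;
- entries with the same label are equal if they lie in one block or in adjacent blocks;
- the main entries of block $j$ satisfy the clauses placed at $(i,j)$.

Each such clause involves one block or two adjacent blocks. So, over all rows, at most $4^{2B}\Delta\nu$ different sets of literals occur. Make one rule for each set, listing the rows that need it. Since wires are connected, all entries with the same label are equal in any solution. Both statements follow. ■

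**Lemma 10** *For a 3-CNF formula with $s\ge2$ clauses, one can find in polynomial time a connected graph $\Gamma$ of degree $4$ on $O(\sqrt{s\log s})$ vertices, and a layout on its square with load at most $241$.*

**Proof** We use classical permutation routing (Beneš, 1965; Baumslag and Annexstein, 1991). Every permutation of a product $A\times B$ is a composition of three permutations that change only the $A$, only the $B$, and only the $A$ coordinate, in that order. To see this, join the $B$-coordinate of each element to that of its image. This gives an $|A|$-regular bipartite multigraph. By König's theorem its edges can be properly colored by $A$, in polynomial time, and the colors serve as the intermediate $A$-coordinates.

Let $d\ge3$ be least with $d4^d\ge3s$. Let $\Gamma$ have vertex set $\mathbb Z_d\times\{0,1\}^d$. Join $(\ell,x)$ to $(\ell+1,x')$ whenever $x'$ is $x$, or is $x$ with bit $\ell$ flipped. Then $\nu^2=d^24^d=O(s\log s)$.

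By induction, a permutation $\pi$ of $\{0,1\}^d$ is a composition of $2d$ permutations that each change only one bit, in the order $\ell,\dots,\ell+d-1$ and then in reverse. So there are walks from every $(\ell,x)$ to $(\ell,\pi(x))$, once around the levels and back, that together use each edge at most twice.

Call the vertices $((\ell,x),(\ell,y))$ of $\Pi$ *terminals*. Any permutation of the $d4^d$ terminals is a composition of five that each change only one of $\ell,x,y$.

A change of $x$, or of $y$, is routed as above inside disjoint copies of $\Gamma$. For a change from $\ell$ to $\ell'$, first move the second coordinate along the cycle $\mathbb Z_d\times\{y\}$. Then move the first coordinate along $\mathbb Z_d\times\{x\}$. The first of these cycles of $\Pi$ is used only by the walk that starts at $(\ell,x,y)$, and the second only by the walk that ends at $(\ell',x,y)$. So every permutation of the terminals can be routed with at most $10$ walks per edge.

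Give each literal occurrence its own terminal. Let $\sigma$ cyclically permute the occurrences of each variable, and let $\tau$ cyclically permute the occurrences in each clause. Route $\sigma$, $\tau$ and $\tau^2$. The wire of a variable is the union of the walks that start at its occurrences, which is connected because of $\sigma$. Place each clause at one of its terminals, which all its variables reach because of $\tau$ and $\tau^2$. As $\Pi$ has degree $8$, the load is at most $8\cdot30+1$. ■

For a CNF formula $\varphi$ and a new variable $\zeta$, let $\varphi^*$ have the clauses $C\vee\zeta$ for each $C\in\varphi$, and $\neg\zeta\vee v$ for each variable $v$ of $\varphi$. Its solutions are the all-ones assignment and the solutions of $\varphi$ extended by $\zeta=0$. A layout of $\varphi$ extends to $\varphi^*$, with load greater by one, by giving $\zeta$ all of $\Pi$ as its wire.

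### The main results

**Theorem 1** *(Encoding a formula in a two-loop graph.)*

**Proof** Apply Lemma 10 to $\varphi$, Lemma 9 to $\varphi^*$, and then Lemma 8. This gives $\mathcal H$ on $O(\sqrt{s\log s})$ nodes. The all-ones assignment has $z_{11}=1$, so it contributes exactly one member of $[\![\mathcal H]\!]$. That member contains $a\to a$, and we take it as $\mathcal G$. Each solution of $\varphi$ has $z_{11}=0$ and contributes two members, one for each $\lambda$. Let $e_v$ be the edge from $x_i$ into track $+j$, for some entry $(i,j)$ labeled $v$. Lemma 8(a) gives the remaining claims. ■

**Theorem 2** *(Optimality of the size.)*

**Proof** Let $s$ be large and $k=\lceil\sqrt s\,\rceil$. Consider formulas on $k$ variables that consist of $s$ distinct clauses, each with three positive literals. They define distinct functions, because the assignment that is zero exactly on a triple falsifies the formula iff that triple is a clause. There are at least $\big(\binom k3/s\big)^s=2^{\Omega(s\log s)}$ such formulas.

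Each is determined by $\mathcal H$, the node $a$, and the pairs $e_v$ of the variables that occur in it. There are at most $n^2\,2^{2n^2}(n^2+1)^k$ choices for these. We may assume $n\le s$. Taking logarithms then gives $2n^2+O(\sqrt s\log s)=\Omega(s\log s)$. ■

**Theorem 3** *(The cost of DEFINITE LOOP.)*

**Proof** Let $n\ge3$, and suppose $\mathcal G'$ yields a two-loop graph at rate $u'$. Some power of the directed part of a two-loop graph is complete, so some power of $\mathcal G'$ is complete. By Wielandt (1950), every power of $\mathcal G'$ from $(n-1)^2+1$ on is then complete, and so has $n$ self-loops. Hence $u'\le(n-1)^2$. A member of $[\![\mathcal H]\!]$ that lacks the self-loop can therefore be verified in polynomial time. This gives membership in coNP, and trying all $2^{n^2}$ graphs gives the upper bound.

In Theorem 1, $a\to a$ is definite iff $\varphi$ is unsatisfiable. That proves coNP-hardness. There we have $n^2/\log n=O(s)$, so time $2^{o(n^2/\log n)}$ would solve 3-SAT in time $2^{o(s)}$. ■

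**Corollary 4** *(Boolean matrix roots.)*

**Proof** Use $\varphi^*\wedge\neg\zeta$ in place of $\varphi^*$. By Lemma 8(a), $\varphi$ is satisfiable iff $[\![\mathcal H]\!]\ne\emptyset$, and this holds iff the adjacency matrix of the directed edges of $\mathcal H$ has a Boolean $u$th root. ■

**Theorem 5** *(Resolution.)*

**Proof** For the upper bound, fix the $n^2$ variables $w^1$. Unit propagation then reaches a conflict. So polynomially many resolution steps derive a clause in the variables $w^1$ that this assignment falsifies. Resolve these clauses along a binary tree.

The lower bound uses Tseitin's parity formulas on expanders (Urquhart, 1987). Step 2 below is a case of the switching argument of Segerlind et al. (2004), applied with the standard random restriction for parity substitution. Step 3 is a width argument in the manner of Ben-Sasson and Wigderson (2001).

There are arbitrarily large 3-regular graphs $\Gamma$ whose second-smallest Laplacian eigenvalue is at least a constant $2\kappa>0$ (Hoory et al., 2006). The Laplacian eigenvalues of $\Pi$ are the pairwise sums of those of $\Gamma$, so $\Pi$ has the same gap. Hence every set $X$ of at most $\nu^2/2$ vertices of $\Pi$ has at least $\kappa|X|$ boundary edges.

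Put three variables on each edge of $\Pi$, with the two ends of the edge as their wire. Let $\varphi$ prescribe, at each vertex, the parity of the incident variables: odd at one vertex and even at all others. Then $\varphi$ is unsatisfiable and has a layout of bounded load. Lemmas 9 and 8, applied to $\varphi^*$, give a two-loop graph $\mathcal H$ with $n=\Theta(\nu)$ nodes. Its equivalence class is a single graph $\mathcal G$, which contains $a\to a$.

*Step 1: substitution.* For any assignment $\xi$ to the variables of $\varphi$, set $\zeta=0$ and consider $\mathcal G_{z(\xi),0}$. In a given refutation, replace $w^u$ and $b$ by the constants that $\mathcal H$ prescribes. Replace every other variable by its true value in $\mathcal G_{z(\xi),0}$, as a function of $\xi$. By Lemma 8(c), each such function is a constant or a conjunction of at most two literals.

Every clause thus becomes a 2-DNF, which we call a *line*. Each derived line is implied by its two premises, and the last line is false. By Lemma 8(b), all initial lines are identically true, except possibly those that come from $w^u_{xy}\Rightarrow\bigvee_v c^u_{xvy}$ with $(x,y)=(x_i,t_R)$. By Lemma 9(b), each of these is implied by the parity condition at one vertex. Any clause containing $\neg w^1_{aa}$ becomes identically true, so the argument also covers the clause that excludes $\mathcal G$.

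*Step 2: restriction.* Independently on each edge, leave one uniformly chosen variable free and set the other two uniformly at random. A consistent term with at most two literals is made true with probability at least $1/12$. Let $t=\lfloor\kappa\nu^2/168\rfloor$. We claim that, except with probability at most $(11/12)^t$, a given restricted line has a decision tree of depth at most $14t$.

Constant lines are trivial, and inconsistent terms can be dropped. Take a maximal family of terms that involve pairwise disjoint sets of edges. If it has at least $t$ terms, then the line is made true except with probability at most $(11/12)^t$.

Otherwise, some set $E_0$ of fewer than $2t$ edges meets every term. Each of the at most $64^t$ assignments to the variables on $E_0$ turns the line into a constant or a disjunction of literals. If that disjunction involves at least $12t$ edges, the restriction fails to make it true with probability at most $(2/3)^{12t}$. Since $64(2/3)^{12}<11/12$, all such long disjunctions are made true except with the stated probability. In that event, the tree queries the free variables on $E_0$ and then fewer than $12t$ others. This proves the claim.

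Suppose the refutation has fewer than $(12/11)^t$ clauses. Then some restriction gives every line a tree of depth at most $h=14t$. What remains is a parity system with one variable per edge, whose prescribed parities have odd sum.

*Step 3: contradiction.* For a partial assignment $\alpha$ to the edges, let $C(\alpha)$ be the set of vertices $v$ such that some completion of $\alpha$ violates the parity at $v$ and nowhere else. In a connected graph, any prescribed parities with even sum can be met. So $C(\alpha)$ is either empty or a component of the graph of unassigned edges. Call $\alpha$ *good* if $|C(\alpha)|>\nu^2/2$. The empty assignment is good, and so is every part of a good assignment.

A good assignment of fewer than $3h$ edges has a good extension to any further edge. Indeed, the sets $C$ of its two extensions cover $C(\alpha)$, so one of them has more than $\nu^2/4$ vertices. All boundary edges of that set are assigned, so there are at most $3h\le\kappa\nu^2/4$ of them. By expansion, the set has more than $\nu^2/2$ vertices.

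Call a line *bad* if some good assignment of at most $h$ edges forces it to be false. The last line is bad. Given a bad derived line, extend its assignment along the trees of both premises, keeping it good. One premise must evaluate to false. The branch followed in its tree is a good assignment of at most $h$ edges, so that premise is bad.

Hence some initial line is bad. But if $\alpha$ forces an initial line to be false, then every completion of $\alpha$ violates the parity at one particular vertex. So $|C(\alpha)|\le1$, a contradiction. Every refutation therefore has at least $(12/11)^t=2^{\Omega(n^2)}$ clauses. ■
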